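# Reconstruction of convex sets from random sections and shadows: the rates multiply

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body $K\subset\mathbb R^d$, lying between two fixed concentric balls, is observed through $n$ random $k$-dimensional sections and $m$ random $l$-dimensional shadows. Uniformly in $K$, either kind of data alone gives Hausdorff accuracy $n^{-1/(d-k)}$ or $m^{-1/(d-l)}$ at best. We show that with both kinds the worst-case error is almost surely of exact order $(\log n/n)^{1/(d-k)}(\log m/m)^{1/(d-l)}$. No smoothness or curvature is assumed. Except when $k=l=1$ and $d\ge3$, we also identify the limiting constant through a Mahler-type minimum, and we construct deterministic designs that remove the logarithms.

CONVEX SET; DUALITY; HAUSDORFF DISTANCE; INTRINSIC VOLUME; RANDOM FLAT; VOLUME PRODUCT

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 52A22, 52A27

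## 1. Introduction

Let $K$ be a convex body in $\mathbb R^d$. Dümbgen and Walther (1996) obtain rates of convergence for the following two problems, among others.

- I: How well is $K$ recovered from random sections?
- II: How well is $K$ recovered from random shadows, that is, orthogonal projections?

For $n$ hyperplane sections, or $n$ shadows on hyperplanes, they bound the Hausdorff error by $O(\log n/n)$. The bound is squared if $\partial K$ is smooth in Problem I, or strictly curved in Problem II. Sections miss vertices, and shadows miss flat pieces. But a vertex is conspicuous in shadows, and a flat piece is conspicuous in sections. This suggests a third problem.

- III: How well is $K$ determined when sections and shadows are both observed?

The answer is that the two general rates multiply. In particular, $n$ hyperplane sections and $n$ shadows on hyperplanes determine *every* convex body between two fixed concentric balls up to $O((\log n/n)^2)$. Both regularity conditions disappear, although the observations are chosen without any knowledge of $K$. The result is sharp. In $\mathbb R^3$, for instance, take the outer ball to have radius one, and let $\Delta_{n,m}$ be the largest distance between two such bodies which share $n$ random plane sections and $m$ random plane shadows. Then, with probability one,
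$$\Delta_{n,m}\sim\frac{24}{\pi}\,\frac{\log n}{n}\,\frac{\log m}{m}.$$

Other work on random approximation in the Hausdorff distance, such as Glasauer and Schneider (1996), Bräker et al. (1998), Brunel (2019) and Prochno et al. (2024), uses one kind of data at a time. For Lipschitz convex functions, Bonito et al. (2026) show that point values at fixed sites give only the slow rate in the uniform norm. They obtain faster rates in integral norms from sites meeting all large convex sets, a property that is used here too. Adaptive probing is studied by Lindenbaum and Bruckstein (1994) and by Kamenev (2003), who uses both the support function and the gauge. We know of no earlier rate for Problem III.

The geometric starting point is the polarity between a cap of $K$ and a set of nearby normals. Arya et al. (2012) combined it with the Mahler volume to approximate a known body by polytopes. In Problem III the body is unknown, and a shadow does not reveal where $K$ touches its supporting hyperplanes. Thus these contact points have to be located first.

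Section 2 describes an explicit reconstruction and bounds its error. Section 3 treats exact constants and optimality. Section 4 contains the proofs.

## 2. Inequalities and rates for Problem III

Let $d\ge2$ and let $B$ be the closed unit ball. We write $B(M,\varepsilon)$ for the closed $\varepsilon$-neighbourhood of a set $M$, $h(M,s):=\sup_{x\in M}\langle x,s\rangle$ for its support function and $d_H$ for the Hausdorff distance. Further, $\|\cdot\|$ is the supremum norm on $\partial B$ and $V_j$ is the $j$th intrinsic volume. Standard facts on convex bodies are used as in Schneider (2014).

Fix $\rho\in(0,1)$, and let $\mathcal K$ be the class of compact convex $K$ with $\rho B\subset K\subset B$. Fix $k,l\in\{1,\dots,d-1\}$ and put
$$p:=d-k,\qquad q:=d-l.$$
A *design* consists of a union $F$ of $n\ge1$ affine $k$-flats and a union $E$ of $m\ge1$ linear $l$-dimensional subspaces. The *data* of $K$ are $Z:=K\cap F$ and the restriction of $h(K,\cdot)$ to $E$. The latter is equivalent to the $m$ shadows. Define
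$$\Delta(F,E):=\sup\{d_H(K,L):K,L\in\mathcal K\text{ have the same data}\}.$$
Any member of $\mathcal K$ that fits the data has error at most $\Delta$, and every reconstruction rule has worst-case error at least $\Delta/2$.

The shadows determine the outer approximation $P:=\{x\in B:\langle x,s\rangle\le h(K,s)\ \forall s\in E\}$ and its faces $P_s:=\{x\in P:\langle x,s\rangle=h(K,s)\}$. Each face contains a point of $K$. Therefore
$$\hat h(u):=\max\Big\{h(Z,u),\ \sup_{s\in E\setminus\{0\}}\ \min_{x\in P_s}\langle x,u\rangle\Big\}\tag{1}$$
depends only on the data and satisfies $-1\le\hat h\le h(K,\cdot)$ on $\partial B$. Put
$$\Gamma(F,E):=\sup_{K\in\mathcal K}\|h(K,\cdot)-\hat h\|.$$
The support functions of two bodies with the same data lie between $\hat h$ and $\hat h+\Gamma$. Hence $\Delta\le\Gamma$.

The holes of the design are measured by
$$\begin{aligned}\delta(F)&:=\sup\{V_p(Q)^{1/p}:Q\subset B,\ Q\cap F=\emptyset\},\\ \eta(E)&:=\sup\{V_q(D)^{1/q}:u\in\partial B,\ D\subset B\cap u^\perp,\ (u+D)\cap E=\emptyset\},\end{aligned}$$
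where $Q$ and $D$ are compact and convex. Finally let
$$\mu:=\inf_C V_p(C)^{1/p}\,V_q(C^*)^{1/q}.\tag{2}$$
Here $C$ ranges over the convex bodies in $\mathbb R^{d-1}$ with $0$ as an interior point, and $C^*$ is the polar set. Lemma 1 below shows that $\mu>0$.

**Theorem 1.** *For an arbitrary design let $\varepsilon_0:=12d(\rho\mu)^{-1}\delta(F)\eta(E)$.*

[a] $\Delta(F,E)\le\Gamma(F,E)\le\varepsilon_0$.

[b] *Let $K,L\in\mathcal K$ and $\tau\ge0$ satisfy $K\cap F\subset B(L,\tau)$, $L\cap F\subset B(K,\tau)$ and $|h(K,\cdot)-h(L,\cdot)|\le\tau$ on $E\cap\partial B$. Then $d_H(K,L)\le\varepsilon_0+8\tau$.*

Part [b] shows that the gain is stable under measurement errors.

Now let $F_n$ be the union of the first $n$ of a sequence of independent $k$-flats, distributed according to the normalized motion-invariant measure on the flats meeting $B$. Let $E_m$ be the union of the first $m$ of a sequence of independent, uniformly distributed $l$-dimensional subspaces. The two sequences need not be independent of each other. For $k=l=d-1$ these are the models in Corollaries 3 and 4 of Dümbgen and Walther (1996).

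**Corollary 1.** *There is a constant $c(d)$ such that almost surely, for all sufficiently large $n$ and $m$,*
$$\Gamma(F_n,E_m)\le\frac{c(d)}{\rho}\Big(\frac{\log n}{n}\Big)^{1/(d-k)}\Big(\frac{\log m}{m}\Big)^{1/(d-l)}.$$

Random boundary points can take the place of the sections.

**Corollary 2.** *Fix $K\in\mathcal K$, and let $X_1,X_2,\dots$ be independent and uniformly distributed on $\partial K$. Define $\hat h$ by (1) with $Z=\{X_1,\dots,X_n\}$ and $E=E_m$. Then almost surely, as $n,m\to\infty$,*
$$\|h(K,\cdot)-\hat h\|=O\big((\log n/n)^{1/(d-1)}(\log m/m)^{1/(d-l)}\big).$$

For $l=1$ and $m=n$ this is the rate $(\log n/n)^{2/(d-1)}$ known for the convex hull in the smooth case.

## 3. Exact constants and optimality

Let $B'$ be the unit ball of $\mathbb R^{d-1}$, and define
$$\alpha:=\frac1{V_p(B)},\qquad \beta:=\frac{2}{q\,\mathrm{Beta}(q/2,l/2)\,V_q(B')},$$
$$\delta_n:=\Big(\frac{d\log n}{p\alpha n}\Big)^{1/p},\qquad \eta_m:=\Big(\frac{(d-1)\log m}{q\beta m}\Big)^{1/q}.$$
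If $k=l=1$, the product in (2) is a power of Mahler's volume product and is linearly invariant. Otherwise it is large for elongated sets. This leads to the following assumption.

**Condition (A).** $k+l\ge3$ or $d=2$.

**Theorem 2.** *The following statements hold almost surely as $\min(n,m)\to\infty$.*

[a] $\liminf\Delta(F_n,E_m)/(\delta_n\eta_m)\ge1/\mu$.

[b] *Under* (A),
$$\lim\frac{\Delta(F_n,E_m)}{\delta_n\eta_m}=\lim\frac{\Gamma(F_n,E_m)}{\delta_n\eta_m}=\frac1\mu.$$

Thus the order in Corollary 1 is exact for all $k$ and $l$. Under (A) the limit does not depend on $\rho$, and $\hat h+\delta_n\eta_m/(2\mu)$ is an asymptotically minimax estimator of the support function, constant included. We do not determine the constant for $k=l=1$, $d\ge3$.

**Corollary 3.** *If $k=d-1$ or $l=d-1$, then $\mu=V_p(B')^{1/p}V_q(B')^{1/q}$. In particular, for $k=l=d-1$,*
$$\frac{nm}{\log n\,\log m}\,\Delta(F_n,E_m)\to\frac{\pi d(d-1)V_1(B)}{V_1(B')^2}\quad\text{almost surely}.$$
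*The limit is $\pi^2/2$ for $d=2$ and $24/\pi$ for $d=3$.*

The last theorem shows that random designs lose only the logarithmic factors.

**Theorem 3.** *There are constants $c_1,c_2>0$, depending only on $d$ and $\rho$, such that the following hold for all $n,m\ge1$.*

[a] *Every design satisfies $\Delta(F,E)\ge c_1n^{-1/p}m^{-1/q}$.*

[b] *Under* (A), *some design satisfies $\Gamma(F,E)\le c_2n^{-1/p}m^{-1/q}$.*

[c] *If $k=l$ and $n=m$, then for every design some $L\in\mathcal K$ has the same data as $B$, while $d_H(B,L)\ge c_1n^{-2/(d-k)}$.*

By [a] with $m=1$ or $n=1$, both kinds of data are needed for the gain. By [c], the exponent $2/(d-k)$ in the balanced case cannot be improved even by adaptive observations, since an adaptive rule receives the same answers from $B$ and from $L$.

## 4. Proofs

The letter $c$ denotes positive constants that may change from line to line. They never depend on $K$, $n$ or $m$. Put $\theta:=d^{-2}$ under (A) and $\theta:=0$ otherwise.

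**Lemma 1.** *Let $C$ be as in (2). Let $W$ be its John ellipsoid, translated to have centre $0$, and let $\lambda$ be the ratio of the longest to the shortest axis of $W$. Then $C\subset2dW$, and with constants depending only on $d$,*
$$V_p(W)^{1/p}V_q(W^*)^{1/q}\ge c\lambda^\theta,\qquad V_p(C)^{1/p}V_q(C^*)^{1/q}\ge c\lambda^\theta.$$

*Proof of Lemma 1.* By John's theorem, $C$ contains a translate of $W$, and $C\subset C-C\subset2dW$. Hence $C^*\supset(2d)^{-1}W^*$, and the second inequality follows from the first.

Let $a_1\ge\dots\ge a_{d-1}$ be the logarithms of the semiaxes of $W$, with mean $\bar a$. Let $a^+$ be the mean of the first $p$ and $a^-$ the mean of the last $q$. The $j$th intrinsic volume of an ellipsoid is comparable to the product of its $j$ largest semiaxes. So the first product is at least $c\exp(a^+-a^-)$, and $a^+\ge\bar a\ge a^-$. If $k\ge2$, then $p<d-1$ and
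$$a^+-\bar a=\frac1{p(d-1)}\sum_{i\le p<j}(a_i-a_j)\ge d^{-2}\log\lambda.$$
If $l\ge2$, the same bound holds for $\bar a-a^-$. If $d=2$, then $\lambda=1$. ∎

The following notation is used in all upper bounds. Given $K\in\mathcal K$, $u\in\partial B$ and $\varepsilon\in(0,2]$, choose $z\in K$ with $\langle z,u\rangle=h(K,u)$. Let
$$Q:=\{x\in K:\langle x-z,u\rangle\ge-\varepsilon\},$$
and let $C_0$ be the orthogonal projection of $Q-z$ onto $u^\perp$. With polars taken in $u^\perp$, put
$$C:=C_0+\varepsilon(B\cap u^\perp),\qquad D:=\varepsilon C^*\subset B\cap u^\perp,\qquad T:=\{v\in u^\perp:u+v\in E\},$$
and let $g(v):=h(K-z,u+v)$ for $v\in u^\perp$.

For $v\in T$ let $x$ minimize $\langle\cdot,u\rangle$ on $P_{u+v}$. The affine function $a_v(w):=\langle x-z,u+w\rangle$ then satisfies
$$a_v\le g\text{ on }T,\qquad a_v(v)=g(v),\qquad a_v(0)\le\hat h(u)-h(K,u).\tag{3}$$

**Lemma 2.** [a] $V_p(C)^{1/p}\le(3/\rho)V_p(C_0)^{1/p}\le(3/\rho)V_p(Q)^{1/p}$.

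[b] *For $w\in D$ and $s\in[0,1]$ one has $0\le g(sw)\le s\varepsilon$ and $g(sw)\ge sg(w)-(1-s)\varepsilon$.*

[c] *Either some translate of $D/(4d)$ contained in $D/2$ misses $T$, or there is a $v\in T\cap(D/2)$ with $2v\in\operatorname{conv}(T\cap(D/2))$.*

[d] *If $h(K,u)-\hat h(u)>\varepsilon$, then $Q\cap Z=\emptyset$ and the first alternative in* [c] *holds.*

*Proof of Lemma 2.* Since $Q-z\supset(\varepsilon/2)(K-z)$, the set $C_0$ contains a ball of $u^\perp$ with radius $\rho\varepsilon/2$. So $C$ lies in a translate of $(1+2/\rho)C_0$. Projections do not increase $V_p$, and [a] follows.

For $x\in K$ write $x-z=y-ru$ with $y\in u^\perp$ and $r\ge0$. Then $\langle x-z,u+w\rangle=\langle y,w\rangle-r$. If $r\le\varepsilon$, then $y\in C$ and this value is at most $\varepsilon$. If $r>\varepsilon$, then $(\varepsilon/r)y\in C$ and the value is at most $0$. The point $x=z$ gives the value $0$. Hence $0\le g(w)\le\varepsilon$, and the maximum $g(w)$ is attained at a point with $r\le\varepsilon$. That point gives
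$$g(sw)\ge s\langle y,w\rangle-r\ge sg(w)-(1-s)\varepsilon.$$
Convexity and $g(0)=0$ give $g(sw)\le s\varepsilon$. This proves [b].

Suppose that the first alternative in [c] fails. Let $G:=D/2$ have centroid $b$, and put $G_0:=G-b$, so that $-G_0\subset(d-1)G_0$. With $t:=1/(2d)$, each set $(1-t)w+tG$, $w\in G$, contains a point of $T\cap G$. Choosing $w$ extreme in direction $y$ yields
$$h((T\cap G)-b,y)\ge\big(1-t-t(d-1)\big)h(G_0,y)=h(G_0,y)/2.$$
Thus $\operatorname{conv}(T\cap G)\supset(b+G)/2$. The subset $(b+G)/4$ of $G$ is a translate of $D/8$, so it contains some $v\in T$. This $v$ satisfies the second alternative.

In [d], $Q\cap Z=\emptyset$ because $\hat h\ge h(Z,\cdot)$. If $v$ were as in the second alternative, then (3) and [b] would give $a_v(v)\ge0$ and $a_v(2v)\le\varepsilon/2$. Hence
$$a_v(0)=2a_v(v)-a_v(2v)\ge-\varepsilon/2,$$
contrary to (3). ∎

*Proof of Theorem 1.* If $Q\cap F=\emptyset$ and the first alternative in Lemma 2[c] holds, then
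$$\varepsilon\mu\le V_p(C)^{1/p}V_q(D)^{1/q}\le\frac3\rho\,\delta(F)\cdot4d\,\eta(E),\tag{4}$$
that is, $\varepsilon\le\varepsilon_0$. Together with Lemma 2[d] this proves [a].

Suppose that [b] fails. After interchanging $K$ and $L$ if necessary, there are $u\in\partial B$ and $\varepsilon>\varepsilon_0+7\tau$ with $h(K,u)-h(L,u)>\varepsilon+\tau$. Then $Q\cap F=\emptyset$, so by (4) there is a $v$ as in the second alternative. Let $x$ maximize $\langle\cdot,u+v\rangle$ on $L$, and put $a(w):=\langle x-z,u+w\rangle$. Since $|u+w|\le\sqrt2$ on $D$, we have $a(v)\ge-\sqrt2\tau$ and $a(2v)\le\varepsilon/2+\sqrt2\tau$. Therefore
$$-\varepsilon-\tau>a(0)\ge-\varepsilon/2-3\sqrt2\tau,$$
which contradicts $\varepsilon>7\tau$. ∎

Next we record two hitting probabilities; see Schneider and Weil (2008) for the integral geometry. A random $k$-flat can be written as $M+y$, where $M$ is a uniform subspace and $y$ is uniform on $B\cap M^\perp$. By Crofton's formula it meets a compact convex $Q\subset B$ with probability $\alpha V_p(Q)$.

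Fix $e\in\partial B$. Let $\nu$ be the motion-invariant measure on the $(l-1)$-flats of $e^\perp$, normalized so that the flats meeting a compact convex $D$ have measure $V_q(D)$. For $N\subset e^\perp$ let $\nu[N]$ be the measure of the flats meeting $N$. A uniform $l$-dimensional subspace $M$ defines the flat $\{v\in e^\perp:e+v\in M\}$. The distance $r$ of this flat from $0$ is the tangent of the angle between $e$ and $M$, and the squared sine of that angle has the $\mathrm{Beta}(q/2,l/2)$ distribution. So $r$ has density
$$2r^{q-1}(1+r^2)^{-d/2}/\mathrm{Beta}(q/2,l/2).$$
By rotational symmetry, the law of the flat has $\nu$-density
$$\beta(1+r^2)^{-d/2}.\tag{5}$$

*Proof of Corollary 1.* We use the $\varepsilon$-net theorem (Haussler and Welzl 1987; Blumer et al. 1989). For a class of sets of VC dimension $v$ and $nt\ge8$, the probability that $n$ independent, identically distributed points miss some member of probability at least $t$ is at most
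$$2(2n+1)^v2^{-nt/2}.\tag{6}$$
The sets of all flats meeting a given, possibly degenerate, ellipsoid form a semialgebraic family. This family therefore has finite VC dimension. Each compact convex set contains an ellipsoid whose $j$th intrinsic volume is at least $d^{-j}$ times its own. Moreover, by (5), a random subspace meets $u+D$ with probability at least $2^{-d/2}\beta V_q(D)$ if $D\subset B\cap u^\perp$ is compact and convex.

Take $t=c\log n/n$ in (6) with $c$ large, and likewise for $m$. The Borel–Cantelli lemma shows that almost surely, for large $n$ and $m$,
$$\delta(F_n)\le c(d)\delta_n,\qquad\eta(E_m)\le c(d)\eta_m.\tag{7}$$
Now apply Theorem 1[a]. ∎

*Proof of Corollary 2.* Apply (6) to halfspaces. Almost surely, for large $n$, every cap $Q$ missing $Z$ meets $\partial K$ in a set of area $O(\log n/n)$. That set projects onto a translate of $C_0$, so $V_{d-1}(C_0)=O(\log n/n)$. Lemma 2 is valid for any $Z\subset K$. The assertion follows as in (4), with $p=d-1$, from the second half of (7). ∎

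The lower bounds come from a cone with and without its tip. Put $\sigma:=(1-\rho)/8$ and $x_u:=(1+\rho)u/2$.

**Lemma 3.** *Let $u\in\partial B$, $x\in B(x_u,\sigma)$ and $0<\varepsilon\le\sigma$. Let $C$ be a convex body in $u^\perp$ with $0$ in its relative interior, and suppose that $C\cup\varepsilon C^*\subset\sigma B$. If the pyramid $\Pi:=x+\operatorname{conv}(\{0\}\cup(C-\varepsilon u))$ misses $F$, and $u+\varepsilon C^*$ misses $E$, then $\Delta(F,E)\ge\varepsilon$.*

*Proof of Lemma 3.* Define
$$L:=\{y\in B:\langle y-x,u+v\rangle\le0\ \ \forall v\in\varepsilon C^*\},\qquad K:=\{y\in L:\langle y-x,u\rangle\le-\varepsilon\}.$$
For $y\in\rho B$ and $|v|\le\sigma$ one has $\langle y-x,u+v\rangle\le-4\sigma+\sigma+2\sigma\le-\varepsilon$. Hence $K,L\in\mathcal K$. Since $\Pi\subset B$, we have $L=K\cup\Pi=\operatorname{conv}(K\cup\{x\})$. Thus $K\cap F=L\cap F$ and $d_H(K,L)\ge\varepsilon$.

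If $h(L,s)>h(K,s)$, then $\langle x,s\rangle>h(K,s)$, and so $\langle w-\varepsilon u,s\rangle<0$ for all $w\in C$. Then $s$ is a positive multiple of a point of $u+\varepsilon C^*$, whence $s\notin E$. So $K$ and $L$ have the same data. ∎

The next lemma finds the critical size of holes of bounded shape. For random points, results of this type are due to Janson (1987). Peres and Yang (2026) show that the constant changes when arbitrarily elongated holes are admitted. Condition (A) will rule such holes out.

**Lemma 4.** [a] *Let $Q\ni0$ be compact and convex with $V_p(Q)<1$, and let $U$ be a closed ball in the interior of $B$. Almost surely, for large $n$, some $x\in U$ satisfies $(x+\delta_nQ)\cap F_n=\emptyset$.*

[b] *Let $D\subset e^\perp$ be compact and convex with $0\in D$ and $V_q(D)<1$. Almost surely, for large $m$, some orthogonal map $R$ satisfies $R(e+\eta_mD)\cap E_m=\emptyset$.*

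[c] *Let $A,\gamma>0$. Almost surely, for large $n$, the set $F_n$ meets every compact convex $Q\subset B$ with $\operatorname{diam}Q\le A\delta_n$ and $V_p(Q)\ge(1+\gamma)\delta_n^p$.*

[d] *Let $N\subset e^\perp$ be compact with $\nu[N]>1$, and let $N^\gamma$ be its closed $\gamma$-neighbourhood in $e^\perp$, where $\gamma>0$. Almost surely, for large $m$, the set $E_m$ meets $R(e+\eta_mN^\gamma)$ for all orthogonal $R$.*

*Proof of Lemma 4.* In each part it suffices to bound the failure probability by a negative power of the sample size. Such a bound is summable along $n_j=j^r$ for a large integer $r$. The gaps are filled by monotonicity of $F_n$ and $E_m$, since $n_{j+1}/n_j\to1$. For this one uses slightly dilated sets in [a] and [b], and $\gamma/2$ in [c] and [d].

[a] For small $\kappa>0$ choose at least $c(n^\kappa\delta_n)^{-d}$ points $x_i\in U$ with mutual distances at least $n^\kappa\delta_n$. A single flat meets $x_i+\delta_nQ$ with probability $\omega:=\alpha V_p(Q)\delta_n^p$. The number $Y$ of these sets missed by $F_n$ satisfies
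$$\mathbf EY\ge n^{(1-V_p(Q))d/p-\kappa d-o(1)}\ge n^\kappa$$
if $\kappa$ is small and $n$ is large.

If $M+y$ meets the $i$th and the $j$th set, then the projection of $(x_i-x_j)/|x_i-x_j|$ onto $M^\perp$ has length $O(n^{-\kappa})$. This event has probability $O(n^{-\kappa})$. Given $M$, the $i$th set is met with probability $O(\delta_n^p)$. So both sets are met with probability at most $\omega':=c\delta_n^pn^{-\kappa}$. Since $(1-2\omega+\omega')^n\le(1-\omega)^{2n}\exp(2n\omega')$ for large $n$, Chebyshev's inequality gives
$$\mathbf P\{Y=0\}\le(\mathbf EY)^{-1}+\exp(2n\omega')-1=O(n^{-\kappa/2}).$$

[b] Choose at least $c(m^\kappa\eta_m)^{-(d-1)}$ points $u_i=R_ie$ in a fixed small cap of $\partial B$, with mutual distances at least $m^\kappa\eta_m$. By (5), the sets $R_i(e+\eta_mD)$ have a common hitting probability $\omega\le\beta V_q(D)\eta_m^q$.

Let $w$ be a unit vector orthogonal to $u_i$ in the span of $u_i$ and $u_j$. If a subspace meets both the $i$th and the $j$th set, then its distances from $u_i$ and $w$ are $O(\eta_m)$ and $O(m^{-\kappa})$, respectively. By invariance, regard the subspace as fixed and $(u_i,w)$ as a uniform orthonormal pair. The first event has probability $O(\eta_m^q)$. Given $u_i$ in that event, the second has probability $O(m^{-\kappa})$. The calculation in [a] now applies.

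[c] For fixed $t>0$, the family of sets in question contains a $t\delta_n$-net for $d_H$ with $O(\delta_n^{-d})$ members. Let $Q'$ be a member. Suppose that its projection onto $M^\perp$ contains the ball of $M^\perp$ with centre $y$ and radius $t\delta_n$. Then $M+y$ meets every compact convex set within distance $t\delta_n$ of $Q'$. For small $t$ this event has probability at least
$$\alpha V_p(Q')-ct\delta_n(A\delta_n)^{p-1}\ge\alpha(1+\gamma/2)\delta_n^p.$$
The failure probability is therefore $O(\delta_n^{-d}n^{-(1+\gamma/2)d/p})=O(n^{-\gamma d/(2p)})$.

[d] For fixed $t>0$ there is a family of $O(\eta_m^{-(d-1)})$ orthogonal maps $R'$ such that every $R$ is within operator distance $t$ of some $R'$ with $|Re-R'e|\le t\eta_m$. For $y\in N$, the vector $R^{-1}R'(e+\eta_my)$ then differs from $e+\eta_my$ by at most $ct\eta_m$. If $t$ is small, it is a multiple of a point of $e+\eta_mN^\gamma$. So it suffices that $E_m$ meets all the sets $R'(e+\eta_mN)$. By (5), this fails with probability at most $c\eta_m^{-(d-1)}m^{-(\nu[N]-o(1))(d-1)/q}$, which is bounded by a negative power of $m$. ∎

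*Proof of Theorem 2.* [a] Let $0<t<1/\mu$. By (2) and scaling, there is a body $C\subset e^\perp$ with $V_p(C)<1$ and $V_q(tC^*)<1$. Choose $\gamma>0$ with $V_p(B(C,2\gamma))<1$. Choose finitely many orthogonal maps $R'$ such that every orthogonal $R$ satisfies $RC\subset B(R'C,\gamma)$ and $|Re-R'e|\le\sigma/2$ for one of them.

For large $m$, Lemma 4[b] gives an $R$ such that $R(e+t\eta_mC^*)$ misses $E_m$. For large $n$, Lemma 4[a] gives, for each $R'$, a point $x\in B(x_{R'e},\sigma/2)$ such that $x+\delta_nB(R'C,2\gamma)$ misses $F_n$. Take the $R'$ belonging to $R$, and apply Lemma 3 with $u=Re$, $\varepsilon=t\delta_n\eta_m$ and the body $\delta_nRC$. Its pyramid lies in $x+\delta_nB(R'C,2\gamma)$ once $t\eta_m\le\gamma$. Hence $\Delta(F_n,E_m)\ge t\delta_n\eta_m$ for large $n$ and $m$. Let $t$ increase to $1/\mu$ along a sequence.

[b] Fix an outcome for which (7) and Lemma 4[c], [d] hold for all rational $A,\gamma$ and all finite unions $N$ of closed rational balls with $\nu[N]>1$. Let $0<t<\limsup\Gamma(F_n,E_m)/(\delta_n\eta_m)$. In view of [a] and $\Delta\le\Gamma$, it suffices to show that $t\mu\le1$.

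For some $\gamma>0$ and along a sequence with $\min(n,m)\to\infty$, there are $K$ and $u$ such that
$$h(K,u)-\hat h(u)>(1+\gamma)\varepsilon,\qquad\varepsilon:=t\delta_n\eta_m.\tag{8}$$
We use the notation of Lemma 2, identify $u^\perp$ with $e^\perp$ by an orthogonal map sending $e$ to $u$, and pass to subsequences freely. Put
$$\tilde C:=C/\delta_n,\qquad\tilde D:=D/\eta_m=t\tilde C^*,\qquad\tilde T:=(T\cap D)/\eta_m,\qquad\tilde g:=g(\eta_m\,\cdot)/\varepsilon.$$

*Step 1: the shapes converge.* By Lemma 2 and (7), both $V_p(\tilde C)$ and $V_q(\tilde D)$ are bounded. Since $\theta>0$, Lemma 1 bounds the axis ratio of the John ellipsoid of $\tilde C$. So the sets $\tilde C$ are uniformly bounded. Hence the sets $\tilde D$ contain a fixed ball about $0$, and the bound on $V_q(\tilde D)$ makes them uniformly bounded too. By Blaschke's selection theorem, $\tilde C\to C_\infty$ and $\tilde D\to D_\infty=tC_\infty^*$, where both limits have $0$ as an interior point.

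The cap $Q$ misses $F_n$ and has diameter $O(\delta_n)$. Also $d_H(C,C_0)=o(\delta_n)$ and $V_p(C_0)\le V_p(Q)$. Lemma 4[c] therefore yields
$$V_p(C_\infty)\le1.\tag{9}$$

*Step 2: the observed normals converge to a null set.* The convex functions $\tilde g$ take values in $[0,1]$ on $\tilde D$. We may assume that they converge locally uniformly on $\operatorname{int}D_\infty$ to a function $g_\infty$. By Lemma 2[b],
$$g_\infty(sw)\ge sg_\infty(w)-(1-s)\qquad\forall w\in\operatorname{int}D_\infty\quad\forall s\in[0,1].\tag{10}$$
We may also assume that $\tilde T$ converges to a compact set $T_\infty\subset D_\infty$, or is always empty, in which case $T_\infty:=\emptyset$.

Let $I:=\operatorname{int}\operatorname{conv}T_\infty$. Suppose that $w$ and $v=sw$ both belong to $T_\infty\cap I$, where $0<s<1$. Choose $\tilde v,\tilde w\in\tilde T$ converging to $v,w$, and put $\tilde a:=a_{\eta_m\tilde v}(\eta_m\,\cdot)/\varepsilon$. By (3), $\tilde a(\tilde v)\ge0$ and $\tilde a\le1$ on $\operatorname{conv}\tilde T$. The latter set eventually contains a fixed ball about $v$. Hence the coefficients of $\tilde a$ are bounded, and we may assume that $\tilde a$ tends to an affine function $a$. By (3) and (8),
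$$a(v)=g_\infty(v),\qquad a(w)\le g_\infty(w),\qquad a(0)\le-(1+\gamma).$$
It follows that $g_\infty(sw)\le sg_\infty(w)-(1-s)(1+\gamma)$, contradicting (10).

Thus every open ray from $0$ meets $T_\infty\cap I$ at most once. The rest of $T_\infty$ lies in the boundary of a convex set. So $T_\infty$ has Lebesgue measure zero in $e^\perp$.

*Step 3: conclusion.* Let $U:=(\operatorname{int}D_\infty)\setminus T_\infty$. By Step 2 and Fubini's theorem, $\nu$-almost every flat meeting $\operatorname{int}D_\infty$ meets $U$. Hence $\nu[U]=V_q(D_\infty)$.

Suppose that this number exceeds one. Then the open set $U$ contains a finite union $N$ of closed rational balls with $\nu[N]>1$, and it contains $N^{\gamma'}$ for some rational $\gamma'>0$. Eventually $N^{\gamma'}$ lies in $\tilde D$ and misses $\tilde T$, so $u+\eta_mN^{\gamma'}$ misses $E_m$. This contradicts Lemma 4[d]. Therefore $V_q(D_\infty)\le1$, and by (9),
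$$t\mu\le V_p(C_\infty)^{1/p}V_q(D_\infty)^{1/q}\le1.\qquad∎$$

*Proof of Corollary 3.* The argument for $\mu$ is classical. By symmetry let $q=1$. Let $r$ be the radial function of $C$, so that $h(C^*,\cdot)=1/r$. Taking averages over $\partial B'$, Jensen's inequality and the isoperimetric inequality for $V_p$ give
$$\frac{V_1(C^*)}{V_1(B')}=\operatorname{ave}(1/r)\ge\big(\operatorname{ave}(r^{d-1})\big)^{-1/(d-1)}=\Big(\frac{V_{d-1}(B')}{V_{d-1}(C)}\Big)^{1/(d-1)}\ge\Big(\frac{V_p(B')}{V_p(C)}\Big)^{1/p}.$$
Equality holds for $C=B'$.

The unit ball of $\mathbb R^j$ has first intrinsic volume $2\pi/\mathrm{Beta}(1/2,j/2)$, which equals $2,\pi,4$ for $j=1,2,3$. In particular, $\beta=1/\pi$ when $q=1$. The stated limits follow from Theorem 2[b]. ∎

*Proof of Theorem 3.* [a] The points of $\partial B$ within distance $s$ of $E$ have area $O(ms^q)$. The points of $B$ within distance $2r$ of $F$ have volume $O(nr^p)$. Take $s=cm^{-1/q}$ and $r=cn^{-1/p}$ with $c\le\sigma$ small. Then some $u\in\partial B$ lies outside $B(E,s)$, and some $x\in B(x_u,\sigma)$ lies outside $B(F,2r)$. Apply Lemma 3 with $C=r(B\cap u^\perp)$ and $\varepsilon=rs$.

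[b] First we construct $O(n)$ points in a fixed cube of $\mathbb R^p$ such that every compact convex subset $Q$ of the cube which avoids them satisfies, for all $\lambda\ge1$,
$$\operatorname{diam}Q\le\lambda V_p(Q)^{1/p}\quad\Longrightarrow\quad V_p(Q)^{1/p}\le c\lambda^{\theta/2}n^{-1/p}.\tag{11}$$
After rounding $\lambda$ up to $2^j$ and shrinking $Q$, it suffices to meet, for each $j\ge0$, all convex subsets of volume $2^{jp\theta/2}/n$ and diameter at most $4^jn^{-1/p}$.

Put $s_j:=\min(4^jn^{-1/p},1)$. Each such set lies in one of $O(s_j^{-p})$ fixed cubes of side $cs_j$. If such sets exist, their relative volume $t$ in these cubes satisfies $c4^{-jp}\le t\le1$. By (6) applied to ellipsoids, $O(t^{-1}\log(2/t))$ points per cube suffice. The total number of points is at most
$$c\sum_{j\ge0}(j+1)2^{-jp\theta/2}\,n=O(n).$$

Let $F$ consist of the preimages of these points under all coordinate projections $\mathbb R^d\to\mathbb R^p$. By John's theorem and the Cauchy–Binet formula, every compact convex $Q\subset\mathbb R^d$ has a coordinate projection of volume at least $cV_p(Q)$. So (11) holds for all compact convex $Q\subset B$ missing $F$.

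Make the same construction with $m,q$ in place of $n,p$, in a sufficiently large cube of each hyperplane $\{x_i=1\}$. Let $E$ be the union of the linear hulls of the resulting $(l-1)$-flats. If $D'\subset B\cap u^\perp$ has diameter at most $1/(2d)$, then some coordinate satisfies $|x_i|\ge d^{-1/2}/2$ on $u+D'$. There the map $x\mapsto x/x_i$ preserves convexity and flats and is uniformly bi-Lipschitz. It changes the diameter and $V_q$ by bounded factors, because $V_q$ is comparable to the largest volume of a $q$-dimensional section. Hence the analogue of (11) holds for all such compact convex $D'$ with $(u+D')\cap E=\emptyset$. By adjusting constants we may use exactly $n$ flats and $m$ subspaces.

Now let $h(K,u)-\hat h(u)>\varepsilon$. Take $Q,C,D$ as in Lemma 2 and $W,\lambda$ as in Lemma 1. The cap $Q$ misses $F$, and
$$V_p(Q)\ge cV_p(W),\qquad\operatorname{diam}Q\le2\operatorname{diam}C\le c\lambda V_p(W)^{1/p}.$$
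Further, $D/(4d)\supset\varepsilon W^*/(8d^2)$, so a translate of this ellipsoid inside $D/2$ misses $T$. Its axis ratio is $\lambda$ and its diameter is at most $1/(2d)$. Lemma 1 and the two versions of (11) give
$$\varepsilon\lambda^\theta\le cV_p(W)^{1/p}V_q(\varepsilon W^*)^{1/q}\le c\lambda^\theta n^{-1/p}m^{-1/q},$$
which proves [b].

[c] If a $k$-flat meets the cap $\{x\in B:\langle x,u\rangle\ge1-\varepsilon\}$, then $u$ is within distance $\sqrt{2\varepsilon}$ of the intersection of that flat with $\partial B$. This intersection is a sphere of dimension at most $k-1$ and radius at most one. So the flat excludes a set of directions $u$ of area $O(\varepsilon^{(d-k)/2})$. For $\varepsilon=c_1n^{-2/(d-k)}$ with $c_1\le1-\rho$ small, some cap therefore misses $F\cup E$. The body $L:=\{x\in B:\langle x,u\rangle\le1-\varepsilon\}$ belongs to $\mathcal K$, has the same data as $B$ and satisfies $d_H(B,L)=\varepsilon$. ∎
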